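# A Short Proof of the Linear Error Bound for Super-Optimal Wind

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the super-optimal wind procedure of Blanco et al., which overestimates the ground speed of an aircraft in order to guide an A\* search. In their model, wind speed and direction are interpolated linearly between equidistant prognoses. Their main theorem bounds the overestimation linearly in the discretization step, provided that the airspeed is at least twice the wind speed.

We prove this theorem in a few lines. At the moment of weakest crosswind, the true and the overestimated ground speed differ only in their tailwind terms, so no estimate for the crosswind is needed. Under the original hypothesis we obtain half of the original constant. The original constant remains valid whenever the wind speed does not exceed the airspeed.

**1998 ACM Subject Classification** G.1.0 General Numerical Analysis, G.1.6 Optimization

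**Keywords and phrases** flight planning, super-optimal wind, error bound, A\*, time-dependent shortest paths

## 1 Introduction

We consider the *Horizontal Flight Planning Problem* (HFPP), in which an aircraft with fixed altitude and airspeed must cross an airway network as quickly as possible under changing winds. Blanco, Borndörfer, Hoang, Kaier, Schienle, Schlechte, and Schlobach [1] solve it with an A\* algorithm that needs a lower bound on the travel time of every arc. They cut the time horizon into intervals of length $\Delta$ and, on each interval, combine the weakest crosswind with the strongest tailwind. This *super-optimal wind* need not occur at any actual time. Their main theorem shows that the resulting error is nevertheless $O(\Delta)$ if the airspeed is at least twice the wind speed.

The closest earlier work is the following:

- The *original proof* [1, Theorem 2] compares the overestimate with the ground speed at the moment when that speed is largest. Both wind components then contribute to the error. The proof bounds the variation of each, rationalizes a difference of square roots, and uses the hypothesis on the airspeed to control the resulting denominator. We reuse its estimate for the derivative of the tailwind, which we prove again below.
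- *Schienle* treats the same routing problem in his thesis [3] and assesses the quality of super-optimal wind in [4]. We had access only to the abstracts of these two works, so our comparisons refer to the proof in [1].
- In *interval analysis*, it is classical that Lipschitz interval extensions converge linearly under uniform subdivision [2]. This explains the order of the error. Applied here, however, it again requires Lipschitz bounds for both wind components and for the square root.

In this paper, we make the comparison at the moment of *weakest crosswind*. The two square roots are then equal and cancel, which leaves only the tailwind estimate. The underlying fact is the elementary inequality $\max f+\max g-\max(f+g)\le\max g-\min g$, whose right side does not involve $f$. Our contribution is to observe that it removes the crosswind from the analysis, and with it the factor two in the hypothesis.

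Section 2 fixes the model. Section 3 proves the error bounds for ground speed and travel time, and shows by an example that the linear order is best possible. The proofs use no result from the works cited above.

## 2 The Horizontal Flight Planning Problem

We use the model and notation of [1]. The airway network is a directed graph $D=(V,A)$, and an aircraft that enters arc $a$ at time $\tau$ needs time $T(a,\tau)$ to traverse it. The task is to reach a target as early as possible. Given lower bounds $\underline T(a)\le T(a,\tau)$, the distances to the target with respect to $\underline T$ serve as an A\* potential. These bounds are computed arc by arc, so we fix an arbitrary $a\in A$ from now on.

### 2.1 Wind, Ground Speed, and Travel Time

Prognoses are given at the times $t_i=t_0+iL$ for $i=0,\dots,N$, where $L>0$ and $N\ge1$. Each consists of a *wind speed* $r_a^i\ge0$ and a *wind direction* $\theta_a^i$, measured relative to the arc. As in [1], consecutive directions differ by at most $2\pi$, which is automatic for angles in $[0,2\pi]$.

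Let $r_a(\tau)$ and $\theta_a(\tau)$ be the piecewise linear interpolants of these data on $[t_0,t_N]$, and let $r_a^*:=\max_\tau r_a(\tau)$. Between consecutive prognoses, their slopes satisfy

$$|r_a'|\le\frac{r_a^*}{L}\qquad\text{and}\qquad|\theta_a'|\le\frac{2\pi}{L}.\tag{1}$$

The *crosswind* and the *tailwind* are

$$w_C(a,\tau)=r_a(\tau)\sin\theta_a(\tau)\qquad\text{and}\qquad w_T(a,\tau)=r_a(\tau)\cos\theta_a(\tau).$$

For a constant *airspeed* $v^A>0$ with $v^A\ge r_a^*$, the *ground speed* is

$$v^G(a,\tau)=\sqrt{(v^A)^2-w_C(a,\tau)^2}+w_T(a,\tau).\tag{2}$$

If $v^A>r_a^*$, the square root exceeds $|w_T(a,\tau)|$, so the ground speed is positive. The *travel time* is then $T(a,\tau)=d^G(a)/v^G(a,\tau)$, where $d^G(a)$ is the length of the arc. The quantities to be estimated are

$$v_*^G(a):=\max_{\tau\in[t_0,t_N]}v^G(a,\tau)\qquad\text{and}\qquad T^*(a):=\min_{\tau\in[t_0,t_N]}T(a,\tau)=\frac{d^G(a)}{v_*^G(a)}.$$

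## 3 Error Bounds for Super-Optimal Wind

Divide every prognosis interval $[t_{i-1},t_i]$ into equal parts of length $\Delta$, and call the resulting closed intervals $I_1,\dots,I_K$. The *super-optimal wind* on $I_k$ has the components

$$\underline w_C^k(a):=\min_{\tau\in I_k}|w_C(a,\tau)|\qquad\text{and}\qquad\bar w_T^k(a):=\max_{\tau\in I_k}w_T(a,\tau),$$

both of which are attained by continuity. It produces the ground speed

$$\bar v_k^G(a):=\sqrt{(v^A)^2-\underline w_C^k(a)^2}+\bar w_T^k(a).\tag{3}$$

The estimates of [1] are $\bar v^G(a):=\max_k\bar v_k^G(a)$ and, for $v^A>r_a^*$, $\underline T(a):=d^G(a)/\bar v^G(a)$.

### 3.1 Error in the Ground Speed

The following statement contains [1, Theorem 2]. That theorem assumes $v^A\ge2r_a^*$, and its proof yields the constant $C^v:=(1+2\pi)v^A/L$.

▶ **Theorem 1.** *If $v^A\ge r_a^*$, then*

$$0\le\bar v^G(a)-v_*^G(a)\le\frac{(1+2\pi)\,r_a^*}{L}\,\Delta.$$

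*In particular, the error is at most $C^v\Delta$, and it is at most $C^v\Delta/2$ if $v^A\ge2r_a^*$.*

**Proof.** For $\tau\in I_k$, each summand of (2) is at most the corresponding summand of (3). Since the intervals $I_k$ cover $[t_0,t_N]$, this gives the left inequality.

For the right one, choose $k$ with $\bar v_k^G(a)=\bar v^G(a)$, and let $\sigma$ minimize $|w_C(a,\cdot)|$ on $I_k$. At $\tau=\sigma$, the square roots in (2) and (3) coincide. Hence

$$\bar v^G(a)-v_*^G(a)\;\le\;\bar v_k^G(a)-v^G(a,\sigma)\;=\;\bar w_T^k(a)-w_T(a,\sigma).$$

The last expression is the difference of two values of $w_T(a,\cdot)$ on $I_k$, an interval of length $\Delta$. In the interior of $I_k$, (1) gives

$$|w_T'|=|r_a'\cos\theta_a-r_a\theta_a'\sin\theta_a|\le\frac{(1+2\pi)\,r_a^*}{L},$$

and the mean value theorem completes the proof. ◀

Before the hypothesis $v^A\ge2r_a^*$ is inserted, the calculation in [1] arrives at the bound of Theorem 1 multiplied by

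$$1+\frac{r_a^*}{\sqrt{(v^A)^2-(r_a^*)^2}}.$$

The second summand is the cost of estimating the crosswind term, and it is unbounded as $r_a^*$ approaches $v^A$. The choice of $\sigma$ eliminates it.

### 3.2 Error in the Travel Time

As in [1, Corollary 3], the bound carries over to travel times. We make the constant explicit.

▶ **Corollary 2.** *If $v^A>r_a^*$, then*

$$0\le T^*(a)-\underline T(a)\le\frac{(1+2\pi)\,r_a^*\,d^G(a)}{L\,(v^A-r_a^*)^2}\,\Delta.$$

*If $v^A\ge2r_a^*$, the right side is at most $C^T\Delta$ with $C^T:=2(1+2\pi)\,d^G(a)/(Lv^A)$.*

**Proof.** By (2), the plane vector $(v^G,0)-(w_T,w_C)$ has length $v^A$ at all times. Since $v^G>0$, the triangle inequality gives $v^G\ge v^A-r_a^*$. Thus $\bar v^G(a)\ge v_*^G(a)\ge v^A-r_a^*$, and the first claim follows by applying Theorem 1 to the numerator in

$$T^*(a)-\underline T(a)=d^G(a)\,\frac{\bar v^G(a)-v_*^G(a)}{\bar v^G(a)\,v_*^G(a)}.$$

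For the second claim, use $r_a^*\le v^A/2\le v^A-r_a^*$. ◀

### 3.3 Tightness of the Linear Order

The bound in Theorem 1 cannot be replaced by $o(\Delta)$, even if $v^A\ge2r_a^*$. Take the single prognosis interval $[0,1]$ with

$$v^A=3,\qquad r_a^0=0,\qquad r_a^1=\sqrt2,\qquad\theta_a^0=\theta_a^1=\pi/4.$$

Then $w_C(a,\tau)=w_T(a,\tau)=\tau$. The ground speed $\sqrt{9-\tau^2}+\tau$ is increasing on $[0,1]$, so $v_*^G(a)=\sqrt8+1$. On the last interval $[1-\Delta,1]$, the super-optimal wind has crosswind $1-\Delta$ and tailwind $1$. For every step $\Delta=1/K$, it follows that

$$\bar v^G(a)-v_*^G(a)\ge\sqrt{9-(1-\Delta)^2}-\sqrt8=\frac{\Delta(2-\Delta)}{\sqrt{9-(1-\Delta)^2}+\sqrt8}\ge\frac{\Delta}{6}.$$

## 4 Conclusion

As long as the wind speed does not exceed the airspeed, the ground speed error of super-optimal wind is at most the largest variation of the tailwind within one discretization interval. The main theorem of [1] follows from this fact and one derivative estimate.

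Beyond continuity, the interpolation rule enters the proof only through that estimate. The same argument therefore gives a linear bound for any continuous wind model in which the wind speed is at most $v^A$ and the tailwind is Lipschitz in time.
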